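# Optimal approximation for ranking with submodular functions on a budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranked list often serves many demands, each of which values items with diminishing returns and stops reading when its budget runs out. *Max-submodular ranking* (MSR) asks for the list of largest total value. For items with arbitrary costs, Zhang, Tatti and Gionis gave a $(4+\varepsilon)$-approximation, against a lower bound of $e/(e-1)$. We close this gap with a deterministic $(e/(e-1)+\varepsilon)$-approximation whose running time is $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial. We also show that this guarantee has the best possible form. Unless NP = RP, the dependence on $1/\varepsilon$ cannot be polynomial in the value-oracle model, so no polynomial-time algorithm attains the factor $e/(e-1)$ itself. That factor can be attained in randomized polynomial time when the costs are within a constant factor of each other, and in quasi-polynomial time when they are within a polynomial factor.

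## 1 Introduction

Submodular functions are a standard model of coverage and diversity. They are usually optimized over sets, but search results, playlists and labeling queues are sequences, and different users consume prefixes of different lengths.

Zhang, Tatti and Gionis (2022) formalized this situation as *max-submodular ranking* (MSR). Items have costs, and each demand consists of a non-decreasing submodular function and a budget. A demand evaluates the longest prefix it can afford, and the ranking should maximize the sum of the values. They proved a factor of 2 for unit costs and, as their main theorem, a factor of $4+\varepsilon$ for arbitrary costs. They left open the gap to the lower bound $e/(e-1)\approx1.582$.

The lower bound is attained in polynomial time for a single function (Sviridenko 2004) and for unit costs (Asadpour et al. 2020). The general problem is harder because a different expensive item may obstruct each budget, so there are too many critical items to enumerate. We show that the optimal factor can still be approached efficiently, but that it can no longer be attained.

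We obtain the following results.

- If the costs fall into $d$ intervals $[2^{j-1},2^j)$, a randomized algorithm attains the factor $e/(e-1)$ in time $(nm)^{O(d)}$ times a polynomial, for $n$ items and $m$ functions (Theorem 1).
- Our main result is a deterministic $(e/(e-1)+\varepsilon)$-approximation for arbitrary costs. Its running time is $2^{\tilde O(\varepsilon^{-5})}$ times a polynomial whose degree does not depend on $\varepsilon$ (Theorem 4).
- For arbitrary costs, neither the exact factor nor a polynomial dependence on $1/\varepsilon$ is possible unless NP = RP. Under the randomized exponential-time hypothesis, the exponent $\tilde O(\varepsilon^{-5})$ cannot be reduced to $(1/\varepsilon)^{o(1)}$ (Theorem 6).

Section 2 reviews earlier work, and Section 3 defines the problem. Sections 4 and 5 present the algorithms for few cost classes and for general knapsack constraints. Section 6 proves the hardness result, and Section 7 concludes.

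## 2 Related work

**Submodular maximization.** For one knapsack, Sviridenko (2004) obtains $e/(e-1)$ by enumerating a few items before running the cost-efficient greedy. We reuse his principle that enumerated items pay for a discarded one. Ene and Nguyen (2019) obtain $e/(e-1)+\varepsilon$ in nearly linear time for fixed $\varepsilon$. Kulik et al. (2011) obtain this factor for a constant number of knapsacks in time $n^{\mathrm{poly}(1/\varepsilon)}$. In MSR the number of budgets is part of the input.

**Submodular ranking.** Azar and Gamzu (2011) rank items to minimize the average cover time. For maximization with unit costs, Asadpour et al. (2020) obtain $e/(e-1)$ by lifting the objective to item–position pairs, as both of our algorithms do. Zhang et al. (2023) study streaming and matroid variants of the unit-cost problem. Our Algorithm 1 adapts TabularGreedy, an algorithm of Golovin et al. (2009) for assigning items to positions. Keeping the random choices few enough to compute expectations exactly is an idea also used by Buchbinder and Feldman (2025). For MSR with arbitrary costs, the best published factor we know of is $4+\varepsilon$.

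**Incremental knapsack.** With modular functions, MSR is equivalent to generalized incremental knapsack. Faenza et al. (2023) give a $(2+\varepsilon)$-approximation and a quasi-polynomial approximation scheme for that problem. They separate cost scales and remember a few heavy items in a dynamic program. Section 5 uses both ideas, together with the shifting technique of Hochbaum and Maass (1985). D'Onofrio et al. (2023) treat "all-or-nothing" submodular profits and leave general submodular profits open.

**Oracle lower bounds.** Hiding a good solution from value queries goes back to Nemhauser and Wolsey (1978), and Vondrák (2013) developed it into a general method. Section 6 combines such a hiding argument with a reduction from Label Cover.

## 3 Problem definition

Let $V$ be a set of $n$ items with costs $c(v)$, and write $c(S)=\sum_{v\in S}c(v)$. Let $f_1,\dots,f_m:2^V\to\mathbb R_+$ be non-decreasing submodular functions with budgets $0\le b_1\le\dots\le b_m$. We write $f(X\mid S)=f(X\cup S)-f(S)$.

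**Problem 1 (MSR).** Find a permutation of $V$ that maximizes $\sum_i f_i(S_i)$, where $S_i$ is its longest prefix of cost at most $b_i$.

The functions are given by value oracles, and all numbers are rational. The size $|I|$ of an instance is the total bit length of the costs, the budgets and the longest oracle answer. We may rank items of cost zero first, subtract their value from each function, and scale the costs. Hence we assume that costs are positive integers and $f_i(\emptyset)=0$.

A *chain* is a nested sequence $S_1\subseteq S_2\subseteq\cdots$, and it is *feasible* if $c(S_i)\le b_i$ for all $i$. Listing the items of a feasible chain in order of first appearance gives a ranking of value at least $\sum_i f_i(S_i)$. It therefore suffices to construct feasible chains.

**Remark 1 (Nemhauser and Wolsey 1978).** Even for one function and unit costs, every constant factor below $e/(e-1)$ requires superpolynomially many queries.

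Throughout, $\alpha=1-1/e$. We fix an optimal permutation $\pi^*$, with value OPT and prefixes $O_1\subseteq\dots\subseteq O_m$. For $v\in O_i$, let $w_i(v)$ be the marginal gain of $v$ under $f_i$ with respect to its predecessors in $\pi^*$. For other items let $w_i(v)=0$. By submodularity,

$$f_i(S)\ge w_i(S)\quad\text{for }S\subseteq O_i,\qquad\text{with equality for }S=O_i. \tag{1}$$

Thus, for disjoint $G,X\subseteq O_i$ and $\rho\in[0,1]$,

$$f_i(G)+\rho f_i(X\mid G)=(1-\rho)f_i(G)+\rho f_i(G\cup X)\ge w_i(G)+\rho\,w_i(X). \tag{2}$$

## 4 Few cost classes

Say that an item has *class* $j$ if its cost lies in $[2^{j-1},2^j)$. We create spare budget by discarding a third of a small set of items, and we enumerate the other two thirds. Since $2/3>\alpha$, this does not hurt the guarantee.

**Theorem 1.** *If $d$ classes are non-empty, a randomized algorithm finds a ranking of expected value at least $\alpha\,\mathrm{OPT}$ in time $(nm)^{O(d)}|I|^{O(1)}$.*

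We use two known facts (Calinescu et al. 2011; see Feldman et al. 2011 for general polytopes). Let $\Phi$ be non-decreasing and submodular with $\Phi(\emptyset)=0$, and let $\bar\Phi$ be its multilinear extension. Let $Q$ be a polytope in the unit cube that is given by explicit packing constraints and contains all unit vectors.

- In time polynomial in the input size and $1/\eta$, continuous greedy finds $x\in Q$ with $\mathbb E\,\bar\Phi(x)\ge(\alpha-\eta)\max\{\Phi(A):\mathbf 1_A\in Q\}$.
- The function $\bar\Phi$ is convex along any direction that increases one coordinate and decreases another. This is the basis of pipage rounding.

*Proof.* Let $T_j$ consist of the first six items of class $j$ in $\pi^*$, or all of them if there are fewer. Color each $T_j$ cyclically with three colors, and let $D$ be a uniformly random color class. Let $v^*$ maximize $\sum_iw_i(v)$, so that $\sum_iw_i(v^*)\ge\mathrm{OPT}/n$. Put

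$$T=\{v^*\}\cup\bigcup_jT_j,\qquad G_i=(O_i\cap T)\setminus D,\qquad X_i=O_i\setminus T.$$

Let $\kappa_i$ be the largest $2^j$ such that $O_i$ contains six items of class $j$, or 0 if there is none. Every item of $X_i$ costs at most $\kappa_i$, and $c(D\cap O_i)\ge\kappa_i$. Hence

$$c(X_i)\le\beta_i:=b_i-c(G_i)-\kappa_i.$$

The algorithm tries all chains $(G_i)$ with at most $6d+1$ items and all non-decreasing sequences $(\kappa_i)$ over the $d+1$ possible values. It skips guesses with some $\beta_i<0$ and returns the best outcome.

For one guess, consider the pairs $(v,t)\in V\times[m]$ with $c(v)\le\kappa_t$ and $c(v)\le\min_{i\ge t}\beta_i$. For a set $A$ of such pairs, define

$$A_{\le i}=\{v:(v,t)\in A\text{ for some }t\le i\},\qquad \Phi(A)=\sum_if_i(A_{\le i}\mid G_i).$$

The function $\Phi$ is non-decreasing and submodular. Run continuous greedy with $\eta=1/(30n)$ under the constraints $\sum_{t\le i}\sum_vc(v)x_{v,t}\le\beta_i$.

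To round $x$, scan the pairs in order of $t$. Whenever two scanned coordinates are fractional, move them in opposite directions, preserving their total cost, until one is integral. Choose between the two directions so that the expectation is unchanged. At the end, round up the last fractional coordinate. By convexity and monotonicity, the resulting set $A$ satisfies $\mathbb E\,\Phi(A)\ge\mathbb E\,\bar\Phi(x)$.

Once the pairs with $t\le i$ have been scanned, they cost at most $\beta_i$ and at most one is fractional. Only that one can change later. So $c(A_{\le i})\le\beta_i+\kappa_i$, and the chain $(G_i\cup A_{\le i})$ is feasible.

For the guess defined above, $(X_i)$ corresponds to an integral point of the polytope. By (2), the expected value is at least $\sum_i\big(w_i(G_i)+(\alpha-\eta)w_i(X_i)\big)$. Each item of $T$ avoids $D$ with probability at least $2/3$. Hence for some color this quantity is at least

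$$(\alpha-\eta)\,\mathrm{OPT}+(2/3-\alpha)\,\mathrm{OPT}/n\ge\alpha\,\mathrm{OPT}.\qquad\square$$

## 5 Knapsack constraints

With arbitrary costs there can be $n$ classes, and the enumeration above is too expensive. We first solve instances in which a good solution leaves some budget unused. We then split the optimal solution into such instances, enumerating only six items in each, whatever the accuracy. Finally, a dynamic program assembles the pieces. The accuracy is controlled by an integer $k\ge5$.

### Step 1: ranking with slack

Let $g_1,\dots,g_r$ be non-decreasing submodular functions with $g_i(\emptyset)=0$ and budgets $\beta_i\ge0$. Let $\sigma>0$, let $\Gamma\ge2$ be an integer, and put $K=3k^3(2+\lceil\log_{4/3}\Gamma\rceil)$.

A *template* is a list of $K$ slot lengths $\ell_1,\dots,\ell_K\in[0,\Gamma\sigma]$, each a multiple of $\sigma/(2K)$. Given a template and $A\subseteq V\times[K]$, define

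$$Y_i(A)=\{v:(v,s)\in A\text{ for some }s\text{ with }\ell_1+\dots+\ell_s\le\beta_i\},\qquad \Phi(A)=\sum_ig_i(Y_i(A)).$$

The function $\Phi$ is non-decreasing and submodular, and moving an item to an earlier slot cannot decrease it.

The routine $\mathrm{Fill}(h,\ell)$ returns the best of the following sets under $h$:

- the empty set and each singleton of cost at most $\ell$;
- for each item cost $\kappa$, the greedy set obtained by repeatedly adding an item of largest marginal gain per cost among those of cost at most $\kappa$. The run stops when no item remains or the chosen item would take the cost above $\ell$.

> **Algorithm 1: ranking with slack**
>
> 1. Replace each $\beta_i$ by $\min_{j\ge i}\beta_j$.
> 2. For each template, build a table. For $t=1,\dots,k$ and, within each $t$, for $s=1,\dots,K$:
>    - let $\mathbf A$ be the random union that includes each earlier entry $B_{t',s'}\times\{s'\}$ independently with probability $1/k$;
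>    - set $h_{t,s}(B)=\mathbb E\,\Phi(B\times\{s\}\mid\mathbf A)$ and $B_{t,s}=\mathrm{Fill}(h_{t,s},\ell_s)$.
> 3. Over all templates and all unions $A$ of one entry per slot, return the chain $(Y_i(A))$ of largest value.

**Theorem 2.** *Algorithm 1 is deterministic and runs in time $(2^kK\Gamma)^{O(K)}$ times a fixed polynomial. Its output satisfies $c(Y_i)\le\beta_i$ and*

$$\sum_ig_i(Y_i)\ge(\alpha-3/k)\sum_ig_i(X_i)$$

*for every chain with $c(X_i)\le\beta_i-\sigma$ for all $i$ and $c(X_r)\le\Gamma\sigma$.*

We first record what one slot achieves.

**Observation 1.** *Let $h$ be non-decreasing and submodular with $h(\emptyset)=0$. If $Q\ne\emptyset$ and $c(Q)/k+\max_{v\in Q}c(v)\le\ell$, then $h(\mathrm{Fill}(h,\ell))\ge h(Q)/(k+1)$.*

*Proof.* Let $B$ be the greedy set for $\kappa=\max_{v\in Q}c(v)$, and assume $h(B)<h(Q)$. Then $Q\not\subseteq B$, so the run stopped for lack of room, and $c(B)>\ell-\kappa\ge c(Q)/k$. By submodularity, each selected item had gain per cost at least $(h(Q)-h(B))/c(Q)$. Hence $h(B)\ge(h(Q)-h(B))/k$. $\square$

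*Proof (of Theorem 2).* There are $(2K\Gamma+1)^K$ templates. For each, an expectation has at most $2^{kK}$ terms, and line 3 tries $k^K$ unions. This gives the running time. After line 1 the budgets are non-decreasing, so the output is a chain. It respects the budgets because $c(B_{t,s})\le\ell_s$. Line 1 also preserves the assumptions on $(X_i)$.

*Constructing a template.* List $X_r$ so that each $X_i$ is a prefix, and let $C(v)$ be the cost of the prefix ending at $v$. Put $\Delta_p=(4/3)^p\sigma/3$. Cut the list into phases $p=0,1,\dots$ of $k$ *chunks* each. A chunk in phase $p$ is the shortest run of next items that costs at least $\Delta_p$. Only the last chunk and the last phase may be incomplete.

If phase $p\ge1$ exists, then $k\Delta_{p-1}\le\Gamma\sigma$. So there are at most $2+\log_{4/3}\Gamma$ phases, and $\Delta_p\le\Gamma\sigma$ in each.

For some $j\in[k]$, delete the $j$-th chunk of every phase, and let $X'_i$ be what remains of $X_i$. Inequality (1), applied to the functions $g_i$ and this list, lets us choose $j$ so that

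$$\sum_ig_i(X'_i)\ge(1-1/k)\sum_ig_i(X_i). \tag{3}$$

Split each remaining chunk of phase $p$ into *parts*. Its last item is a singleton part, and so is each other item of cost above $\Delta_p/(2k^2)$. The remaining items, if any, form one *bundle*. Give a singleton $\{v\}$ one slot of length $c(v)$. Give a bundle $Q$ exactly $k$ slots, each of length $c(Q)/k+\Delta_p/(2k^2)$. Arrange the slots chunk by chunk, ending each chunk with the slot of its last item.

A chunk without its last item costs less than $\Delta_p$. It therefore uses at most $1+2k^2+k\le3k^2$ slots, each of length at most $\Gamma\sigma$. In total there are at most $K$ slots.

The slots of phase $p$ exceed the cost of their items by at most $\Delta_p/2$, while a complete phase loses cost at least $\Delta_p$ by deletion. Hence the slots of the part containing an item $v$ of phase $p$ end no later than

$$C(v)+\Delta_p+\frac{\Delta_p}2-\frac12\sum_{p'<p}\Delta_{p'}=C(v)+\frac\sigma2,$$

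where we used $\sum_{p'<p}\Delta_{p'}=3\Delta_p-\sigma$. Round all lengths up to multiples of $\sigma/(2K)$ and pad with empty slots. This yields a template and delays each slot by at most $\sigma/2$. If $v\in X'_i$, the slots of its part now end by $c(X_i)+\sigma\le\beta_i$.

Let $s(Q)$ be the last slot of part $Q$, and put $A^*=\bigcup_QQ\times\{s(Q)\}$. We have shown that $\Phi(A^*)\ge\sum_ig_i(X'_i)$.

*Analyzing its table.* Let $\mathbf A_t$ be the random union of the entries of rows $1,\dots,t$, and let $\phi_t=\mathbb E\,\Phi(\mathbf A_t)$. If slot $s$ belongs to part $Q$, then $s\le s(Q)$ and submodularity give

$$h_{t,s}(Q)\ge\mathbb E\,\Phi(Q\times\{s(Q)\}\mid\mathbf A_t).$$

Fill gains at least $h_{t,s}(Q)$ in the slot of a singleton. By Observation 1, it gains at least $h_{t,s}(Q)/(k+1)$ in each of the $k$ slots of a bundle. Therefore

$$
\begin{aligned}
\phi_t-\phi_{t-1}&=\frac1k\sum_sh_{t,s}(B_{t,s})\\
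&\ge\frac1{k+1}\sum_Q\mathbb E\,\Phi(Q\times\{s(Q)\}\mid\mathbf A_t)\\
&\ge\frac1{k+1}\,\mathbb E\,\Phi(A^*\mid\mathbf A_t)&&\triangleright\ \text{submodularity}\\
&\ge\frac{\Phi(A^*)-\phi_t}{k+1}.&&\triangleright\ \text{monotonicity}
\end{aligned}
$$

It follows that $\Phi(A^*)-\phi_k\le\big(\tfrac{k+1}{k+2}\big)^k\Phi(A^*)\le(1/e+2/k)\Phi(A^*)$.

It remains to choose one entry per slot. Fix a slot $s$ and the set $A'$ drawn from the other slots. Independent inclusion in slot $s$ has expected value at most

$$\Phi(A')+\frac1k\sum_t\Phi(B_{t,s}\times\{s\}\mid A'),$$

which is the expected value of choosing one of its entries uniformly. Making this replacement slot by slot shows that line 3 finds value at least $\phi_k\ge(\alpha-2/k)\Phi(A^*)$. Together with (3), this proves the theorem. $\square$

### Step 2: splitting $\pi^*$ into blocks

From now on let

$$\Lambda=2(k+2),\qquad W=8\Lambda,\qquad\Gamma=W^{3k},\qquad\rho=\alpha-3/k.$$

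A *block* consists of:

- an interval $[a,z]\subseteq[m]$ of function indices;
- a scale $\tau\in[1/\Gamma,c(V)]$ that is an integer power of $W$;
- a chain $G_a\subseteq\dots\subseteq G_z$ with $|G_z|\le6$;
- an incoming set $H\subseteq G_a$ and an outgoing set $H'\subseteq G_z$, each with at most two items.

A *completion* of the block is a chain $X_a\subseteq\dots\subseteq X_z$ such that

$$c(X_i)+c(G_i)\le b_i-\tau\quad(a\le i\le z),\qquad c(X_z)+c(G_z\setminus H')\le\Gamma\tau/8. \tag{4}$$

Its *score* is $\sum_{i=a}^z\big(f_i(G_i)+\rho f_i(X_i\mid G_i)\big)$.

An *opening* is a feasible chain $S_1\subseteq\dots\subseteq S_{z_0}$ with at most two items, where $0\le z_0\le m$ and $S_0=\emptyset$. Its outgoing set is $S_{z_0}$, and its score is its value.

A *plan* is an opening followed by zero or more blocks. Each block starts after its predecessor ends, and its incoming set is the outgoing set of that predecessor. From one block to the next, the scale grows by a factor of at least $\Gamma$.

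**Theorem 3.** *Some plan has completions with total score at least $(\alpha-5/k)\,\mathrm{OPT}$.*

Different blocks must agree on which expensive items are discarded. The following coloring ensures this.

**Observation 2.** *Let $(\tau_q)_{q\in\mathbb Z}$ be an increasing geometric sequence of positive numbers. Let $T_q$ consist of the first three items of $\pi^*$ of cost at least $\tau_q$, or all such items if there are fewer. Then $V$ has a 3-coloring in which no $T_q$ repeats a color.*

*Proof.* The set $T_q$ is the same for all $q$ with $\tau_q\le1$. As $q$ grows, an item of $T_q$ stays until the threshold exceeds its cost, and it never returns. Process $q$ in increasing order, giving the newcomers distinct colors not used by the items that stay. Color all other items arbitrarily. $\square$

*Proof (of Theorem 3).* *Choosing the scales.* For $j\in\{0,1,2\}$, let $R_i^j$ be the cost of $O_i$ without its $j$ most expensive items, or 0 if $|O_i|\le j$. The open intervals $(W^p/8,\Lambda W^p)$, $p\in\mathbb Z$, are pairwise disjoint.

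Call $i$ *bad* for a shift $\theta\in\{0,\dots,3k-1\}$ if some $R_i^j$ lies in such an interval with $p\equiv\theta\pmod{3k}$, and *good* otherwise. Each index is bad for at most three shifts. Fix $\theta$ so that the bad indices contribute at most $\mathrm{OPT}/k$, and put $\tau_q=W^\theta\Gamma^q$.

Let $z_0$ be the last index with $|O_{z_0}|\le2$, or 0 if there is none. Every good $i>z_0$ has a unique *level* $q$ with

$$\Lambda\tau_q\le R_i^2\le\tau_{q+1}/8. \tag{5}$$

Levels are non-decreasing in $i$. Since $1\le R_i^2\le c(V)$, each level that occurs has $\tau_q\in[1/\Gamma,c(V)]$.

*Defining the plan.* Let $D$ be a uniformly random color class from Observation 2. The opening is $(O_i\setminus D)_{i\le z_0}$. For each level $q$ that occurs, create a block of scale $\tau_q$, where $a$ and $z$ are the first and last good indices of that level.

Let $L$ be the set of items of $O_z$ of cost at least $\tau_{q+1}$. By (5), $|L|\le2$, and so $L\subseteq T_{q+1}$. Moreover,

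$$c(O_z\setminus L)=R_z^{|L|}\le R_z^2+2\tau_{q+1}<\Lambda\tau_{q+1}.$$

Since $z$ is good, this implies

$$c(O_z\setminus L)\le\tau_{q+1}/8. \tag{6}$$

Put $H'=L\setminus D$, and let $H$ be the outgoing set of the predecessor. Note that $H\subseteq O_a\setminus D$.

Next we choose a set $Z$. If $O_a$ contains three items of cost at least $\tau_q$, put $Z=\emptyset$. Otherwise, by (5), the items of $O_a$ cheaper than $\tau_q$ cost at least $2(k+2)\tau_q$ in total. Form $k+2$ disjoint groups of these items, each with cost in $[\tau_q,2\tau_q)$. Take $k$ groups that avoid $H$, and let $Z$ be one of them, chosen uniformly. With $T=T_q\cup T_{q+1}$, define

$$G_i=H\cup\big((O_i\cap T)\setminus D\big),\qquad X_i=O_i\setminus(T\cup H\cup Z).$$

Each of $H$, $T_q\setminus D$ and $T_{q+1}\setminus D$ has at most two items, so $|G_z|\le6$. Also $H'\subseteq G_z$, so we have a block.

*Checking (4).* The sets $G_i$ and $X_i$ are disjoint subsets of $O_i$. If $Z=\emptyset$, both avoid the item of $T_q\cap D$, which lies in $O_a$. Otherwise both avoid $Z$. In either case they omit cost at least $\tau_q$, which gives the first inequality. The second follows from (6), because both $X_z$ and $G_z\setminus H'$ avoid $L$.

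*Bounding the score.* Apply (1) to the opening and (2) to the blocks, and consider the expected coefficient of $w_i(v)$ for $v\in O_i$. In the opening it is $2/3$. In a block it is $2/3$ if $v\in T$. Any other item of $O_i$ lies in $H\cup X_i$ with probability at least $1-1/k$.

Since $\rho<2/3$, every expected coefficient is at least $(1-1/k)\rho$. The plan covers all good indices, so its expected score is at least $(1-1/k)^2\rho\,\mathrm{OPT}\ge(\alpha-5/k)\,\mathrm{OPT}$. $\square$

### Step 3: assembling the blocks

Blocks are solved independently, so several of them may select the same item. Each block reserves a budget of $\tau/2$, which will cover everything selected earlier apart from its incoming set.

> **Algorithm 2: MSR with knapsack constraints**
>
> 1. For each block, put $\beta_i=\min\{b_i-c(G_i)-\tau/2,\ \Gamma\tau/4-c(G_z\setminus H')\}$ for $a\le i\le z$. Discard the block if some $\beta_i$ is negative.
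> 2. For each remaining block, run Algorithm 1 with $g_i=f_i(\cdot\mid G_i)$ and $\sigma=\tau/2$. Put $U_i=G_i\cup Y_i$, and give the block the weight $\sum_{i=a}^zf_i(U_i)$.
> 3. Give each opening its value as weight, and find a plan of largest total weight by dynamic programming.
> 4. Extend its opening by $S_i=S_{i-1}\cup U_i$ if $i$ lies in a block of the plan, and by $S_i=S_{i-1}$ otherwise. Return $(S_i)$.

We can now prove the main result.

**Theorem 4.** *For $\varepsilon\in(0,1)$, Algorithm 2 with $k=\lceil25/\varepsilon\rceil$ is a deterministic $(e/(e-1)+\varepsilon)$-approximation for MSR with arbitrary costs. It runs in time*

$$2^{O(\varepsilon^{-5}\log^2(2/\varepsilon))}\,|I|^{O(1)},$$

*where both hidden constants are absolute.*

*Proof.* *Feasibility.* In each block, the choice of $\beta_i$ gives

$$c(U_i)\le b_i-\tau/2,\qquad c(U_z\setminus H')\le\Gamma\tau/4.$$

We claim that $c(S_{a-1}\setminus H)\le\tau/2$ at the start of each block of the plan. For the first block, $S_{a-1}=H$. Suppose the claim holds for a block. Since $H\subseteq U_i$, we have $S_i=(S_{a-1}\setminus H)\cup U_i$ within that block. Hence $c(S_i)\le b_i$, and

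$$c(S_z\setminus H')\le\tau/2+\Gamma\tau/4\le\Gamma\tau/2.$$

This proves the claim for the next block. Indices outside the blocks add no items, so the whole chain is feasible.

*Value.* By (4), every completion satisfies $c(X_i)\le\beta_i-\sigma$ and $c(X_z)\le\Gamma\sigma$. A block that has a completion is therefore kept. By Theorem 2, its weight is at least the score of that completion. Theorem 3 now shows that the chosen plan has weight at least $(\alpha-5/k)\mathrm{OPT}$. By monotonicity, the output is worth at least as much. Finally, $1/(\alpha-\varepsilon/5)\le e/(e-1)+\varepsilon$.

*Running time.* There are $O(n^2m^3)$ openings and $O(n^6m^8(k+\log c(V)))$ blocks. The conditions on a plan involve only consecutive members, so line 3 is a longest-path computation in an acyclic graph on these objects. Since $\log\Gamma=O(k\log k)$ and $K=O(k^4\log k)$, each call of Algorithm 1 takes time $2^{O(k^5\log^2k)}|I|^{O(1)}$. $\square$

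## 6 Hardness of the exact factor

We now show that the dependence on $\varepsilon$ in Theorem 4 cannot be avoided. The instance has many stages. Heavily weighted functions force all stages to encode nearly the same fractional solution of a Label Cover instance. Each stage also offers a choice between one indivisible item and many small ones. Both choices fall short of the fraction $\alpha$ when a certain sum of variables is close to $3/4$. Apart from $\alpha$, notation in this section is local.

A Label Cover instance is a bipartite graph whose left vertices have equal positive degree, with a map $h_{uu'}:[q]\to[q]$ for each edge $uu'$. A labeling satisfies this edge if $h_{uu'}$ maps the label of the left endpoint $u$ to the label of $u'$. Put $\eta=10^{-6}$. For some constant $q$, it is NP-hard to distinguish the following cases (Arora et al. 1998; Raz 1998).

- YES: some labeling satisfies all edges.
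- NO: every labeling satisfies at most an $\eta^2/4$ fraction of the edges.

### Step 1: constructing the instance

Let $\nu\ge2$ be the number of vertices. Introduce a variable $y_p$ for each vertex–label pair $p=(u,a)$. For each vertex, and for each edge $uu'$ and label $b$, respectively, consider the equations

$$\sum_ay_{u,a}=1,\qquad\sum_{a:\,h_{uu'}(a)=b}y_{u,a}+\sum_{b'\ne b}y_{u',b'}=1. \tag{7}$$

Each has the form $y(A)=1$ for a set $A$ of variables. The indicator vector of a satisfying labeling solves them all. Let $J$ be the number of equations plus the number of variables.

There is one stage $t\in[L]$ for each pair consisting of a left vertex $u_t$ and a map $\varphi_t:[q]\to[4]$. Put

$$A_t=\{(u_t,a):\varphi_t(a)\ne4\},\qquad\bar A_t=\{(u_t,a):\varphi_t(a)=4\}.$$

The parameters are

$$M=1000,\quad\gamma=\frac1{4\nu M},\quad\zeta=\frac\eta{8qL},\quad H=\frac{60JL}{(\gamma\zeta)^2},\quad\delta=\frac1{500(H+2)},\quad\Omega=L(H+2).$$

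The number $1/\delta$ is an integer, polynomially bounded in the size of the Label Cover instance. Stage $t$ has two budgets $b_t<b'_t$, given by

$$B_t=\nu\sum_{j=1}^tM^j,\qquad\omega_t=\frac{3B_t}H,\qquad b_t=B_t+\sum_{j<t}\omega_j,\qquad b'_t=b_t+\omega_t.$$

Note that $b'_t<b_{t+1}$, $B_t\le2\nu M^t$, and $\sum_{j<t}\omega_j\le\omega_t/999$.

Stage $t$ has the following items:

- for each variable $p$, a *variable type* $(t,p)$ whose copies cost $\delta^2M^t$;
- a *filler type* whose copies cost $\delta^2\omega_t$;
- one indivisible item $o_t$ of cost $\omega_t$.

Each type has $24\delta^{-4}$ copies. Let $x_{t,p}(S)$ be $\delta^2$ times the number of copies of $(t,p)$ in $S$. Define $z_t(S)$ in the same way for fillers, and put

$$x_{t,A}=\sum_{p\in A}x_{t,p},\qquad s_t=\frac1{B_t}\sum_{j\le t}\sum_pM^jx_{j,p}.$$

The *tests* of stage $t$ are the modular functions $x_{t,A}-s_t$, one for each equation $y(A)=1$ in (7), together with $x_{t-1,p}-x_{t,p}$ for each $p$ if $t\ge2$. Let $\mathcal R_t$ list the two functions $s_t\pm\gamma\ell$ for each test $\ell$. This list has at most $2J$ members, and their average is $s_t$.

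A *rate* is a modular function to which each item contributes between 0 and $\delta^2$. In $s_t$, all coefficients of the $x_{j,p}$ lie in $[0,1/2]$, and those with $j\in\{t-1,t\}$ are at least $2\gamma$. So every member of $\mathcal R_t$ is a rate.

We will turn each rate $r$ into a non-decreasing submodular function $\langle r\rangle$ with values in $[0,1]$. The functions with budgets $b_t$ and $b'_t$ are, respectively,

$$f_t=\frac H{|\mathcal R_t|}\sum_{r\in\mathcal R_t}\langle r\rangle,\qquad f'_t(S)=\langle x_{t,\bar A_t}+z_t\rangle(S)+\max\big\{\mathbf 1[o_t\in S],\ \langle x_{t,A_t}\rangle(S)\big\}.$$

The maximum is submodular, since it equals one minus a product of two non-negative, non-increasing supermodular functions. No ranking is worth more than $\Omega$.

Let $e_\delta(x)=\max\{0,1-\delta x\}^{1/\delta}$. The *plain instance* uses $\langle r\rangle(S)=1-e_\delta(r(S))$. Its costs, budgets and function values are rationals computable in polynomial time.

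### Step 2: bounding the NO case

**Theorem 5.** *In the NO case, every ranking of the plain instance has value at most $(\alpha-4\delta)\Omega$.*

*Proof.* For $0\le x\le1/\delta$ we have

$$e_\delta(x)\ge e^{-x}(1-\delta^2x^2)^{1/\delta}\ge e^{-x}(1-\delta x^2)\ge e^{-x}-\delta.$$

The bound $e_\delta(x)\ge e^{-x}-\delta$ also holds for larger $x$. We may therefore use $\langle r\rangle(S)=\psi(r(S))$, where $\psi(x)=1-e^{-x}$, and prove the bound $(\alpha-5\delta)\Omega=\alpha\Omega-L/100$.

*One stage.* Let $S_t\subseteq S'_t$ be the prefixes for $b_t$ and $b'_t$. Put

$$y^t_p=x_{t,p}(S_t),\qquad s=s_t(S_t),\qquad\xi=(b_t-sB_t)/\omega_t\ge0.$$

Then $H(1-s)\ge3(\xi-1/999)$. Write $\psi(x)=\alpha+(x-1)/e-D(x)$. The function $D$ is convex and has its minimum value 0 at $x=1$. Let $\bar D_t$ be the average of $D(r(S_t))$ over $r\in\mathcal R_t$. Since the rates average to $s$,

$$f_t(S_t)\le\alpha H-\frac3e\Big(\xi-\frac1{999}\Big)-H\bar D_t.$$

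Beyond the items counted in $s$, the set $S'_t$ contains cost at most $(1+\xi)\omega_t$. Hence $z_t(S'_t)\le\xi$ if $o_t\in S'_t$, and $z_t(S'_t)\le1+\xi$ otherwise. Also, from $S_t$ to $S'_t$ the sum $\sum_px_{t,p}$ grows by at most $(1+\xi)6\nu/H\le(1+\xi)/1000$. Define

$$g(x,\bar x)=\max\{1+\psi(\bar x),\ \psi(x)+\psi(1+\bar x)\}.$$

For non-negative arguments, $g$ is at most 2, non-decreasing, and 1-Lipschitz in each argument. Since $\psi$ is 1-Lipschitz,

$$f'_t(S'_t)\le g\big(y^t(A_t),y^t(\bar A_t)\big)+\xi+(1+\xi)/1000.$$

Adding the two bounds and using $3/e>1.001$ gives

$$f_t(S_t)+f'_t(S'_t)\le\alpha H+g\big(y^t(A_t),y^t(\bar A_t)\big)+0.003-H\bar D_t. \tag{8}$$

*Some rate is far from 1.* Suppose $|r(S_t)-1|>\gamma\zeta$ for some $t$ and $r\in\mathcal R_t$. Since $D''\ge e^{-2}$ on $[0,2]$, we have $D(r(S_t))\ge(\gamma\zeta)^2/15$, and so $H\bar D_t\ge2L$. Summing (8) bounds the total value by $\alpha HL+0.003L$, which suffices.

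*All rates are close to 1.* In the remaining case, $|s_t(S_t)-1|\le\zeta$ and $|\ell(S_t)|\le\zeta$ for every stage $t$ and each of its tests $\ell$. Thus $y:=y^L$ satisfies (7) up to an error of $2\zeta$. Moreover,

$$y^{t-1}_p\le x_{t-1,p}(S_t)\le y^t_p+\zeta,$$

so $y^t_p\le y_p+L\zeta$ for all $t$ and $p$.

Call a left vertex $u$ *peaked* if $y_{u,a}\ge\eta$ for some $a$, and give it such a label $a$. For each edge $uu'$, subtract the edge equation for $b=h_{uu'}(a)$ from the vertex equation of $u'$. This gives $y_{u',b}\ge\eta-4\zeta\ge\eta/2$.

A right vertex has at most $4/\eta$ labels of mass at least $\eta/2$. Choosing one of them uniformly satisfies each edge at a peaked vertex with probability at least $\eta/4$. In the NO case, therefore, at most an $\eta$ fraction of the left vertices are peaked.

Fix a left vertex that is not peaked, and choose one of its stages $t$ uniformly. Each of its variables lies in $A_t$ independently with probability $3/4$. So $y(A_t)$ and $y(\bar A_t)$ have means within $2\zeta$ of $3/4$ and $1/4$, respectively. Both have variance at most $\frac3{16}\eta(1+2\zeta)\le\eta$. Averaging over all stages gives

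$$\frac1L\sum_tg\big(y^t(A_t),y^t(\bar A_t)\big)\le g(\tfrac34,\tfrac14)+2\sqrt\eta+4\zeta+2\eta+qL\zeta\le g(\tfrac34,\tfrac14)+0.003.$$

Finally,

$$g(\tfrac34,\tfrac14)=2-e^{-3/4}-e^{-5/4}<1.242<2\alpha-0.02.$$

By (8), the total value is at most $\alpha\Omega-0.014L$. $\square$

### Step 3: hiding a solution in the YES case

**Theorem 6.** *Unless NP = RP, no randomized value-oracle algorithm for MSR achieves the factor $e/(e-1)+\varepsilon$ in expectation in time $\mathrm{poly}(|I|,1/\varepsilon)$. In particular, none achieves $e/(e-1)$ in polynomial time. A running time of $2^{(1/\varepsilon)^{o(1)}}|I|^{O(1)}$ would give a randomized algorithm that decides 3-SAT formulas of size $N$ in time $2^{N^{o(1)}}$.*

The proof compares the plain instance with a modified one. Let $\Pi$ contain each copy of each type independently with probability $\delta^2/12$. The *planted instance* uses

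$$\langle r\rangle(S)=1-U\big(r(S\cap\Pi),\,r(S\setminus\Pi)\big),$$

where

$$U(x,y)=e_\delta\big(y+\min\{x,\delta\}\big)\,\mu(x),\qquad\mu(x)=\min\big\{1,\max\{0,1+\delta-x\}\big\}.$$

**Observation 3.**

1. *Every planted function $\langle r\rangle$ is non-decreasing and submodular.*
2. *For fixed $r$ and $S$, the planted and plain values of $\langle r\rangle(S)$ differ with probability at most $2^{-1/\delta}$.*
3. *In the YES case, if $\Pi$ contains at least $\delta^{-2}$ copies of each type, the planted instance has optimum at least $(1-\delta)\Omega$.*

*Proof.* (1) The function $U$ is continuous. Its derivative in $y$ is $e'_\delta(y+\min\{x,\delta\})\mu(x)$. Its right derivative in $x$ equals $e'_\delta(x+y)$ for $x<\delta$, equals $-e_\delta(y+\delta)$ for $\delta\le x<1+\delta$, and is 0 afterwards. The function $e_\delta$ is convex and satisfies $e'_\delta\le-e_\delta\le0$. Hence both derivatives are non-positive and non-decreasing in both arguments. The marginal gains of $\langle r\rangle$ are therefore non-negative and diminishing.

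(2) Suppose first that $r(S)\le2/\delta$. Then $\delta^{-2}r(S\cap\Pi)$ is a sum of independent $[0,1]$ variables with mean at most $1/(6\delta)$. By the Chernoff bound, $r(S\cap\Pi)\le\delta$ except with probability $2^{-1/\delta}$, and in that case the two values agree.

If $r(S)>2/\delta$, apply this bound to a fixed $S'\subseteq S$ with $2/\delta-1\le r(S')\le2/\delta$. It gives $r(S\setminus\Pi)\ge1/\delta$, so both values equal 1.

(3) Let $y$ be the indicator vector of a satisfying labeling. In stage $t$, append $\delta^{-2}$ planted copies of each type $(t,p)$ with $y_p=1$. Then append $\delta^{-2}$ planted fillers if $y(A_t)=1$, and append $o_t$ otherwise.

This ranking meets every budget exactly. At budget $b_t$, we have $s_t=1$ and all tests of stage $t$ vanish. At budget $b'_t$, we have $x_{t,\bar A_t}+z_t=1$, and either $x_{t,A_t}=1$ or $o_t$ is present. The claim follows from $U(1,0)\le\delta$. $\square$

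*Proof (of Theorem 6).* Run the supposed algorithm on the plain instance with $\varepsilon=\delta$, and evaluate its output. Accept if the value exceeds a fixed rational threshold between $(\alpha-4\delta)\Omega$ and $(\alpha-3\delta)\Omega$. By Theorem 5, we never accept in the NO case.

Consider the YES case. Each type has $2\delta^{-2}$ planted copies in expectation. By Chernoff and union bounds, the condition of Observation 3(3) fails with probability $o(\delta)$. When it holds, the algorithm's expected value on the planted instance is at least

$$(\alpha-\delta)(1-\delta)\Omega\ge(\alpha-2\delta)\Omega.$$

No value exceeds $\Omega$, so the value exceeds $(\alpha-3\delta)\Omega$ with probability at least $\delta$.

Now fix the algorithm's random bits. Its queries on the plain instance, and the $2L$ queries that evaluate its output, do not depend on $\Pi$. Under either time bound there are $2^{o(1/\delta)}$ of them, and each involves at most $2J$ rates. By Observation 3(2), they all receive the same answers in the planted instance, except with probability $o(\delta)$. The two runs then return the same ranking with the same value.

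Thus, on all sufficiently large YES instances, we accept with probability at least $\delta/2$. Repeating the test $4/\delta$ times decides Label Cover with bounded one-sided error. Since $1/\delta$ and $|I|$ are polynomially bounded, both conclusions follow. $\square$

## 7 Conclusions

The approximation threshold of MSR under knapsack constraints is $e/(e-1)$. A deterministic algorithm comes within any $\varepsilon$ of it in polynomial time of fixed degree. Unlike for a single knapsack or for unit costs, the threshold itself is out of reach in polynomial time unless NP = RP.

Our algorithms are theoretical, and their running times are far above that of the greedy method of Zhang et al. (2022). Finding a practical algorithm with a comparable guarantee remains open. The hard instances use exponentially spread costs, so it is also open whether the exact factor can be attained in polynomial time for polynomially bounded costs. A last question is whether Theorem 6 extends from value oracles to explicit coverage functions.
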